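\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Perfect Reconstruction from Spike Trains by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of neurons that convolve and then threshold turns a continuous
time signal into a spike train. Chattopadhyay and Banerjee showed that, for
suitable thresholds, minimum energy decoding recovers any finite combination
of shifted, inverted kernels exactly. Their proofs first describe the decoder's
output for an arbitrary input. Here the theorem is proved in two lines of
algebra, by applying a classical minimum norm identity to the input itself.
No lemma, representer theorem, Gram matrix or projection is used, and the
thresholds, which were previously postulated, are given by a formula. A short
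proof of the companion theorem on approximate reconstruction, with the same
constant, is also given.
\end{abstract}

\section{Introduction}

A deterministic sensory neuron reports the moments at which a filtered copy of
its stimulus reaches a threshold. Each spike therefore fixes one linear
measurement of the stimulus, and it is natural to ask which stimuli can be
recovered from these measurements. Chattopadhyay and Banerjee \citep{cb19}
studied the decoder that returns the signal of least energy with the observed
measurements. Their main result, the Perfect Reconstruction Theorem, says that
suitable thresholds make this decoder exact on any signal built from finitely
many shifted, inverted copies of the neurons' own kernels. The original proof has two lemmas.
The first uses the representer theorem and a Gram system to compute the decoded
signal, and the second shows that this signal is a best approximation to the
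input. The later treatment \citep{cb24} keeps both lemmas, but shortens them by
recognizing the decoded signal as an orthogonal projection of the input.

That description of minimum norm interpolation is classical; see de Boor and
Lynch \citep{deboor}. In time encoding it appears in Thao and Rzepka
\citep[Proposition~3.2]{thao}, who record, as a consequence of the Pythagorean
theorem, that the minimum norm solution is the only consistent signal in the
closed span of the sampling kernels. Once the right spikes are present, perfect
reconstruction can be read off from this. These are the shortest earlier routes
to the theorem that we know. Each solves the decoding problem for all inputs and
then specializes.

The theorem asks for less. It names a candidate for the minimizer, the input, and
one need only check that the candidate wins. We do so by expanding a square. The
device is old: it is the identity behind Holladay's minimum property of splines
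\citep{holladay}, and the textbook check of the least norm formula for a linear
system \citep{boyd}. Our contribution is to observe that, applied to the input, it
replaces both lemmas, and to supply the thresholds. Since the projection proof is
already short, the gain for the main theorem lies chiefly in the prerequisites
removed. For the approximate theorem, the whole matrix computation of \citep{cb19}
disappears as well. Sections~\ref{coding} and~\ref{decoding} recall the model,
Section~\ref{perfect} proves the main theorem, Section~\ref{approx} treats
approximate reconstruction, and Section~\ref{conclusion} concludes.

\section{Coding}
\label{coding}

The model is that of \citep{cb19}. Signals are real functions on $I=[0,L]$, and
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm of $L^2(I)$.
The proofs are unchanged if one works on $I=\mathbb{R}$ throughout. There are $n$
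kernels $K^1,\dots,K^n$, each continuous on $[0,T]$ and extended by zero. Kernel
$K^j$ has a time varying threshold $T^j(t)$, and responds to an input $X$ with
\[
V^j(t)=\int_I X(\tau)K^j(t-\tau)\,d\tau .
\]
It emits the spike $(t,K^j)$ exactly when
\begin{equation}\label{spike}
V^j(t)=T^j(t).
\end{equation}

\section{Decoding}
\label{decoding}

Call $Y\in L^2(I)$ \emph{consistent} if $\ip{Y}{K^j(t-\cdot)}=T^j(t)$ for every
emitted spike $(t,K^j)$. The decoder returns
\begin{equation}\label{decoder}
X^*=\operatorname*{argmin}_{Y\text{ consistent}}\|Y\|^2 .
\end{equation}
By \eqref{spike}, consistency says that
\begin{equation}\label{consistent}
\ip{Y}{K^j(t-\cdot)}=\ip{X}{K^j(t-\cdot)}
\qquad\text{for every emitted spike }(t,K^j).
\end{equation}
In particular $X$ is consistent.

\section{Signal Class for Perfect Reconstruction}
\label{perfect}

The class $\mathcal G$ consists of the continuous signals on $I$ of the form
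\begin{equation}\label{class}
X=\sum_{p=1}^N\alpha_p\phi_p,\qquad \phi_p(t)=K^{j_p}(t_p-t),
\end{equation}
where $\alpha_p\in\mathbb{R}$, $t_p\in\mathbb{R}^+$ and $j_p\in\{1,\dots,n\}$.
Any finite $N$ is allowed, and the $\phi_p$ may be linearly dependent.

\paragraph{Perfect Reconstruction Theorem:}
Let $X\in\mathcal G$ be given by \eqref{class}. There are time varying thresholds
under which $K^{j_p}$ spikes at $t_p$ for every $p$. For all such thresholds,
whatever other spikes they produce, problem \eqref{decoder} has a unique solution
$X^*$, and $\|X^*-X\|=0$.

\paragraph{Proof of the Theorem:}
By \eqref{spike}, the required spikes, and no others, are produced by
\begin{equation}\label{threshold}
T^j(t)=V^j(t)+\prod_{p:\,j_p=j}(t-t_p)^2 ,
\end{equation}
where an empty product is $1$. Now take any thresholds that produce the required
spikes, and any consistent $Y$. By \eqref{consistent},
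\[
\ip{Y}{X}=\sum_p\alpha_p\ip{Y}{\phi_p}=\sum_p\alpha_p\ip{X}{\phi_p}=\|X\|^2 ,
\]
and therefore
\begin{equation}\label{identity}
\|Y-X\|^2=\|Y\|^2-2\ip{Y}{X}+\|X\|^2=\|Y\|^2-\|X\|^2 .
\end{equation}
So $X$, which is consistent, has strictly less energy than every other consistent
signal. $\hfill\Box$

\paragraph{Import:}
By \eqref{identity}, the energy of a consistent signal and its squared error
differ by a constant. A decoder that minimizes the first is thus minimizing the
second. The proof uses only the axioms of an inner product. It never decomposes a
signal along a subspace or solves a linear system, and it does not need to know
beforehand that a minimizer exists. The identity also covers inexact
minimization: a consistent signal whose energy is within $\varepsilon^2$ of the
minimum is within $\varepsilon$ of the input.

\paragraph{Which thresholds are meant?}
The proofs in \citep{cb19,cb24} assume thresholds with
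$T^{j_p}(t_p)=\ip{X}{\phi_p}$ for all $p$. Those thresholds depend on the input,
as does \eqref{threshold}, and the theorem above covers all of them. This includes
the refractory thresholds of \citep[Eq.~(2)]{cb19} whenever they meet the
assumption. A refractory threshold equals a constant $C^j$ until the first spike.
After each spike it jumps to $M^j>C^j$ and decays linearly back to $C^j$.

The \emph{existence} claim cannot be confined to the refractory family. The
following example, which is not needed for the proof, shows this for the finite
spike trains considered in \citep{cb19}. Take the single kernel
$K(s)=\sqrt{s}\,(1-s)$ on $[0,1]$, and $X(t)=K(1-t)-K(3-t)$ on $[0,4]$. Suppose
$X^*=X$. Then $X$ lies in the span of the functions $K(s-\cdot)$ over the spike
times $s$, since otherwise its projection on that span would be consistent and
have less energy. Now $K(s-\cdot)$ is locally Lipschitz away from $s$, whereas $X$
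is not Lipschitz near $1$ or near $3$. So both $1$ and $3$ are spike times. The
response is $V(t)=R(t-1)-R(t-3)$, where the autocorrelation $R$ of $K$ vanishes
outside $(-1,1)$ and satisfies $0\le R(s)<R(0)$ for $s\ne0$. Hence $V$ has a
strict global minimum at $3$. A spike at $3$ forces $C^1\le V(3)$, and then the
first spike cannot occur before $3$, a contradiction.

\section{Approximate Reconstruction of a Signal}
\label{approx}

The second theorem of \citep{cb19} allows the components of the input to differ
from the kernels, and the spikes to be mistimed. It too can be proved without
computing the decoded signal. We write the components with the same time reversal
as the kernels.

\paragraph{Approximate Reconstruction Theorem:}
Let $X=\sum_{i=1}^N\alpha_i g_i\neq0$, where $g_i(t)=f_i(t_i-t)$ and $\|g_i\|=1$.
Suppose that, for every $i$:
\begin{itemize}
\item some kernel $K^{j_i}$ satisfies $\|f_i-K^{j_i}\|_{L^2(\mathbb R)}\le\delta$;
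\item this kernel spikes at a time $t_i'$ with $|t_i-t_i'|\le\Delta$;
\item $\|K^{j_i}-K^{j_i}(\cdot-s)\|_{L^2(\mathbb R)}\le C|s|$ for all real $s$;
\item $\sum_{k\ne i}|\ip{g_i}{g_k}|\le\eta$, where $\eta<1$.
\end{itemize}
Define the mismatches $e_i$ and their overlaps by
\[
e_i=g_i-K^{j_i}(t_i'-\cdot),\qquad
x_{ik}=\frac{|\ip{e_i}{e_k}|}{\|e_i\|\,\|e_k\|},\qquad
x_{\max}=\max_i\sum_{k\ne i}x_{ik},
\]
with $x_{ik}=0$ if $e_i$ or $e_k$ is zero. Then
\begin{equation}\label{bound}
\frac{\|X-X^*\|^2}{\|X\|^2}\le(\delta+C\Delta)^2\,\frac{1+x_{\max}}{1-\eta}.
\end{equation}

\paragraph{Proof of the Theorem:}
A nonempty closed convex subset of a Hilbert space has a unique element of least
norm \citep[Theorem~4.10]{rudin}, so $X^*$ is well defined. By \eqref{consistent},
the error $E=X-X^*$ is orthogonal to $K^j(t-\cdot)$ for every spike $(t,K^j)$.
Thus $X^*+sE$ is consistent for every real $s$. Its energy is least at $s=0$, so
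$\ip{E}{X^*}=0$. These two orthogonality relations give
\begin{equation}\label{error}
\|E\|^2=\ip{E}{X}=\Big\langle E,\sum_i\alpha_ie_i\Big\rangle,
\qquad\text{and hence}\qquad
\|E\|\le\Big\|\sum_i\alpha_ie_i\Big\| .
\end{equation}
The first three hypotheses and the triangle inequality give
$\|e_i\|\le\delta+C\Delta$. Expanding the squares and using
$2|\alpha_i\alpha_k|\le\alpha_i^2+\alpha_k^2$, as in Schur's test, we obtain
\begin{align*}
\Big\|\sum_i\alpha_ie_i\Big\|^2
&\le\sum_i\alpha_i^2\sum_k|\ip{e_i}{e_k}|
 \le(\delta+C\Delta)^2(1+x_{\max})\sum_i\alpha_i^2,\\
\|X\|^2
&\ge\sum_i\alpha_i^2\Big(1-\sum_{k\ne i}|\ip{g_i}{g_k}|\Big)
 \ge(1-\eta)\sum_i\alpha_i^2 .
\end{align*}
Together with \eqref{error}, these prove \eqref{bound}. $\hfill\Box$

\paragraph{Import:}
The input's own coefficients $\alpha_i$ suffice to bound the error, so the optimal
coefficients and the inverse Gram matrix are never needed. The number $x_{\max}$
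is the one that arises in the proof in \citep{cb19}. It lies in $[0,N-1]$, and is
at most $m$ if the support of each $e_i$ overlaps at most $m$ of the others.

Inequality \eqref{bound} is the conclusion of that proof. The statement printed in
\citep{cb19} differs from it in three respects. First, it has $\delta+C\Delta$
without the square. That version follows from \eqref{bound} when
$\delta+C\Delta\le1$, and otherwise from $\|E\|\le\|X\|$, a consequence of
\eqref{error}. Second, it refers to the signal $X_{hyp}$ decoded from the spikes
$(t_i',K^{j_i})$ alone. Our proof applies to any subset of the spike train that
contains these, so it covers $X_{hyp}$ too.

Third, the printed statement leaves $\eta<1$ implicit and omits the absolute
values in the last hypothesis. Its proof uses them, and they are needed. Let
$u,v,w$ be smooth orthonormal functions supported in $(0,1)$, and for small
$\theta>0$ let $g_1,g_2=\pm u\cos\theta+v\sin\theta$. Take two kernels with
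$K^1(1-\cdot)=u$ and $K^2(1-\cdot)=-u\cos\theta+w\sin\theta$, and use
\eqref{threshold} to make each spike only at $t_1=t_2=1$. The signed hypothesis
holds with $\eta=0$, and one may take $\delta=2\theta$ and $\Delta$ arbitrarily
small. Yet $X=g_1+g_2$ is orthogonal to both shifted kernels, so $X^*=0$ and the
relative error is $1$.

\section{Conclusion}
\label{conclusion}

When the spike train contains the components of the input, every consistent signal
has the same inner product with the input. Expanding one square then shows that
least energy means zero error, and this proves the Perfect Reconstruction Theorem.
When the components are matched only approximately, two further expansions give
the known error bound. The Gram system of \citep{cb19} remains useful for
computing the reconstruction, but neither guarantee depends on it.

\begin{thebibliography}{7}

\bibitem{boyd}
Stephen Boyd.
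\newblock Least-norm solutions of underdetermined equations.
\newblock Lecture 8, EE263 course notes, Stanford University, 2012.

\bibitem{cb19}
Anik Chattopadhyay and Arunava Banerjee.
\newblock Signal coding and perfect reconstruction using spike trains.
\newblock arXiv:1906.00092, 2019.

\bibitem{cb24}
Anik Chattopadhyay and Arunava Banerjee.
\newblock Robust online reconstruction of continuous-time signals from a lean
spike train ensemble code.
\newblock arXiv:2408.05950, 2024.

\bibitem{deboor}
Carl de~Boor and Robert~E. Lynch.
\newblock On splines and their minimum properties.
\newblock \emph{Journal of Mathematics and Mechanics}, 15, 1966.

\bibitem{holladay}
John~C. Holladay.
\newblock A smoothest curve approximation.
\newblock \emph{Mathematical Tables and Other Aids to Computation}, 11:233--243,
1957.

\bibitem{rudin}
Walter Rudin.
\newblock \emph{Real and Complex Analysis}.
\newblock McGraw-Hill, third edition, 1987.

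\bibitem{thao}
Nguyen~T. Thao and Dominik Rzepka.
\newblock Time encoding of bandlimited signals: reconstruction by
pseudo-inversion and time-varying multiplierless FIR filtering.
\newblock arXiv:1911.12945, 2019.

\end{thebibliography}

\end{document}
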